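# Subgame Perfection with ω-Recognizable Preferences Given by Deterministic Synchronous Automata Is EXPSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bruyère, Grandmont, Meunier and Raskin proved that the constrained existence problem for subgame perfect equilibria (SPEs) in graph games with ω-recognizable preferences is EXPTIME-complete when the payoffs are listed one by one. We determine how far this bound extends when each ω-recognizable relation is instead given by one deterministic parity automaton reading pairs of plays. The bound survives for co-Büchi automata and for strict weak orders. In general the problem is EXPSPACE-complete, and hardness holds for two players, strict partial orders and Büchi automata. The upper bounds rest on a decomposition theorem: for such a relation, the payoff of a word is determined by polynomially many nondeterministic co-Büchi automata of polynomial size.

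## 1 Introduction

In a *game on a graph*, several players build an infinite path, and each has his own preferences over the result. A *Nash equilibrium* (NE) is a strategy profile from which nobody gains by deviating alone. A *subgame perfect equilibrium* (SPE) has this property after every history, so it cannot rely on punishments that the players would refuse to carry out.

Automata give a uniform way to describe preferences. In [4, 6], the preference relation of a player is given by a deterministic parity automaton that reads two plays synchronously. The existence of an NE, with or without thresholds, is then PSPACE-complete [4]. For SPEs, Bruyère, Grandmont, Meunier and Raskin [5] consider the subclass of *ω-recognizable* relations, which distinguish only finitely many payoffs. They prove that constrained existence is EXPTIME-complete for both NEs and SPEs.

Their theorem uses a different input format: the list of all payoffs, an automaton for each payoff, and the preference graph on this list. A synchronous automaton can define exponentially many payoffs. The theorem therefore leaves open the complexity of the same games in the format of [4, 6]. This paper settles that question.

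**Contributions.** Our main result, Theorem 2, is that constrained SPE existence is EXPSPACE-complete for ω-recognizable relations given by deterministic synchronous parity automata. The lower bound needs only two players, strict partial orders and Büchi acceptance. Theorem 3 shows that the EXPTIME bound does extend to co-Büchi acceptance, and to strict weak orders with any parity condition. A set of priorities either has an odd priority below an even one, and so expresses Büchi acceptance, or expresses at most co-Büchi acceptance. Thus, unless EXPTIME = EXPSPACE, co-Büchi is exactly the level of the parity hierarchy up to which the bound of [5] extends.

The lower bound exploits the *deviation history* of [5], the set of payoffs promised to a player during a sequence of his deviations. We turn this set into a write-once table with exponentially many cells. For the upper bounds, the difficulty is that recognizability is a semantic property, which gives no obvious bound on the number of payoffs. Theorem 4 provides a singly exponential bound, together with small automata that identify the payoff of a play.

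**Related Work.** The closest work is [5]. We use its Prover game, which goes back to Meunier [12]. Our reduction checks a computation with many small automata, as do Kozen [10] and the referees of [5]. NEs for succinctly ordered tuples of objectives are studied in [3].

Whether a synchronous automaton defines an ω-recognizable relation is decidable [11], and NL-complete for deterministic automata [2]. See [1] for finite words. We know of no earlier singly exponential bound on the number of payoffs over infinite words. Our proof uses the flowers of Wagner [16] and Niwiński and Walukiewicz [14]. The idea of measuring an individual word by loops that preserve its residual language comes from the natural colors of Ehlers and Schewe [8].

**Structure of the Paper.** Section 2 fixes the setting and states the results. Section 3 proves the decomposition theorem. Sections 4 and 5 prove the upper and lower bounds.

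## 2 Preliminaries

**Automata and Relations.** For an infinite word $x$, we write $x_{<t}$ for its prefix of length $t$ and $x_{\ge t}$ for the remaining suffix. A pair of words of equal length over $\Sigma$ is also viewed as a word over $\Sigma\times\Sigma$.

Deterministic parity automata (DPWs) are complete, have only reachable states, and carry priorities on states. A run is accepting if the largest priority seen infinitely often is even. *Büchi* automata use the priorities $\{1,2\}$, and *co-Büchi* automata use $\{0,1\}$.

A relation $R\subseteq\Sigma^\omega\times\Sigma^\omega$ is *ω-recognizable* if it is a finite union of products of two ω-regular sets. Write $x\equiv x'$ if $xRy\Leftrightarrow x'Ry$ and $yRx\Leftrightarrow yRx'$ for all $y$. An ω-recognizable relation has finitely many $\equiv$-classes, called its *payoffs*.

**Example 1.** Let $|\Sigma|=k\ge2$, and let $xRy$ hold when every letter occurs infinitely often in $x$ or in $y$. A deterministic Büchi automaton with $k+1$ states accepts $R$ by waiting for each letter in turn. The relation is ω-recognizable and has $2^k-1$ payoffs, one for each possible set of recurring letters.

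**Arenas and Games.** An *arena* is a finite directed graph $(V,E)$ without dead ends whose vertices are partitioned among finitely many players. We fix an initial vertex $v_0$. *Plays* and *histories* are the infinite and finite paths from $v_0$. A *game* gives each player $i$ an ω-recognizable relation $\ltimes_i$ on $V^\omega$, presented by a DPW over $V\times V$. We read $x\ltimes_i y$ as "player $i$ prefers $y$ to $x$", and write $\equiv_i$ for the associated equivalence. No order axioms are assumed unless stated. A *strict weak order* is the strict part of a total preorder.

**Strategies, Nash and Subgame Perfect Equilibria.** A *strategy* of player $i$ selects a successor after each history ending in one of his vertices. For a profile $\sigma$ and a history $h$, let $\langle\sigma\rangle_h$ be the play that extends $h$ by following $\sigma$. The profile is an *NE at $h$* if no player $i$ has a strategy $\tau_i$ with $\langle\sigma\rangle_h\ltimes_i\langle\tau_i,\sigma_{-i}\rangle_h$. It is an *SPE* if it is an NE at every history. Its *outcome* is $\langle\sigma\rangle_{v_0}$.

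**Studied Problem and Results.** The *constrained SPE existence problem* takes a game and an ultimately periodic word $d_i$ for each player. It asks for an SPE whose outcome $\pi$ satisfies $d_i\equiv_i\pi$ or $d_i\ltimes_i\pi$ for every $i$. This is the problem of [5], with only the input format changed.

**Theorem 2.** *The constrained SPE existence problem is EXPSPACE-complete for ω-recognizable relations given by DPWs. Hardness holds for two players whose relations are strict partial orders given by deterministic Büchi automata.*

**Theorem 3.** *The same problem is EXPTIME-complete if every relation is either given by a deterministic co-Büchi automaton or is a strict weak order. Hardness holds for two players with co-Büchi automata.*

Both upper bounds use the following result.

**Theorem 4.** *Let a DPW with $n$ states accept an ω-recognizable relation on $\Sigma^\omega$. One can construct in polynomial time at most $n|\Sigma|+2n^6$ nondeterministic co-Büchi automata over $\Sigma$ such that any two words accepted by exactly the same ones are $\equiv$-equivalent. The relation has at most $|\Sigma|^n\,4^{n^6}$ payoffs.*

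## 3 Decomposition of ω-Recognizable Relations

This section proves Theorem 4. Let $\mathcal A$ be the DPW, with state set $Q$ and transition function $\delta$, and let $R$ be its relation. Let $R_q$ be the relation accepted from state $q$. It is a residual of $R$, so it is ω-recognizable too.

Finitely many ω-regular sets are recognized by a common morphism into a finite semigroup. This means that membership of $u_0u_1\cdots$ depends only on the images of the factors $u_j$ [15]. Apply this to the sets that define all the $R_q$, and choose $K\geq 1$ such that every $K$-th power has an idempotent image. We obtain the following pumping property.

> **(P)** Let $e$ be the $K$-th power of a nonempty word. In either component of a pair, replace finitely or infinitely many disjoint factors in $e^+$ by other words in $e^+$. Membership in each $R_q$ is unchanged.

The number $K$ is used only in proofs, so its size is irrelevant.

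### 3.1 Prefixes and Tests

Call a state *recurrent* if it lies on a cycle. Fix a recurrent state $q$ and the label $(\alpha,\beta)$ of a cycle at $q$ of length at most $n$. Let $\mathcal B$ be the deterministic transition system over $\Sigma$ that, on input $x$, runs $\mathcal A$ from $q$ on $(x,\beta^\omega)$. It has at most $n^2$ states. Write $\lambda(u)$ for its state after reading $u$.

**Lemma 5.** *If $|u|=|u'|$ and $\lambda(u)=\lambda(u')$, then $(ux,y)\in R_q\Leftrightarrow(u'x,y)\in R_q$ for all $x,y$.*

*Proof.* For all $z,y$ and $j\ge1$, the cycle at $q$ and (P) give
$$(z,y)\in R_q\iff(\alpha^Kz,\beta^Ky)\in R_q\iff(\alpha^Kz,\beta^{K+jK}y)\in R_q\iff(z,\beta^{jK}y)\in R_q .$$
Take $j\ge|u|$. The runs on $(ux,\beta^{jK}y)$ and $(u'x,\beta^{jK}y)$ reach the same state after $|u|$ steps, and then read the same suffix. ∎

Thus $\mathcal B$ captures what matters about a prefix of a given length. We next define tests for the infinite behavior of a word.

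For a priority $k$ of $\mathcal A$, let $G_k$ be the following labeled graph. Its nodes are the pairs $(\xi,r)$, where $\xi$ is a state of $\mathcal B$ and $r\in Q$ has priority at most $k$. An edge labeled $(a,b)$ leads from $(\xi,r)$ to $(\xi\cdot a,\delta(r,(a,b)))$ whenever the latter pair is a node.

Let $H$ be a strongly connected component of $G_k$ containing a cycle, and let $d$ be the greatest common divisor of its cycle lengths. Recall that $H$ splits into $d$ nonempty *cyclic classes*, which every path in $H$ visits in a fixed cyclic order. Two nodes of the same class are joined by paths of every sufficiently large length divisible by $d$.

A *$q$-test* is a triple $(k,H,\theta)$, where $\theta$ is a cyclic class of such a component $H$. A word $x$ *passes* it if there are a multiple $t$ of $d$ and an infinite path in $H$ such that:

- the path starts at a node $(\lambda(x_{<t}),r)\in\theta$, for some $r$;
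- the first component of its label is $x_{\ge t}$.

Each $G_k$ has at most $n^3$ nodes, so there are at most $n^4$ $q$-tests. Each test is recognized by a nondeterministic co-Büchi automaton of polynomial size. This automaton tracks $\lambda$ and the time modulo $d$ with priority 1, then jumps into $\theta$ and follows $H$ with priority 0.

### 3.2 Flowers

The *status* of a pair of infinite words is whether it belongs to $R_q$. A *flower of height $\ell$* for a pair $z$ is a tuple $(p;w_0,\dots,w_\ell)$ of finite words over $\Sigma\times\Sigma$, with nonempty *petals* $w_i$, such that $z=pw_0^\omega$ and:

- **(F1)** $R_{\delta(q,pw)}=R_{\delta(q,p)}$ for every finite product $w$ of petals;
- **(F2)** $pw_{i_1}w_{i_2}\cdots$ has the status of $z$ if and only if $\limsup_j i_j$ is even.

Every ultimately periodic pair has a flower of height 0, because its run is ultimately periodic.

**Lemma 6.** *Given a flower of height $\ell$ for $z$, there are a state $r$ with $R_r=R_{\delta(q,p)}$ and labels $c_0,\dots,c_\ell$ of cycles at $r$ with the following properties. The word $c_0$ is a power of $w_0$. The largest priorities of the cycles satisfy $k_0<\dots<k_\ell$ and alternate in parity, and $k_0$ is even exactly when $z\in R_q$. In particular, $\ell<n$.*

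*Proof.* Let $\Gamma_i$ be the graph on $Q$ with edges $s\to\delta(s,w_j)$ for $j\le i$. Choose a bottom strongly connected component $S_\ell$ of $\Gamma_\ell$ reachable from $\delta(q,p)$. For $i=\ell-1,\dots,0$, choose a bottom component $S_i\subseteq S_{i+1}$ of $\Gamma_i$. Take $r\in S_0$. By (F1), $R_r=R_{\delta(q,p)}$.

Since $S_i$ is a bottom component, some product $c'_i$ of petals among $w_0,\dots,w_i$ begins with $w_i$ and labels a cycle at $r$. Put $c_i=c'_0\cdots c'_i$. Then the $k_i$ are nondecreasing. By (F2), $pc_i^\omega$ has the status of $z$ exactly when $i$ is even. This gives the stated parities, which force the inequalities to be strict. ∎

The next lemma is the key step. If one component is replaced by a word that passes a suitable test, the status can change only by making the flower taller.

**Lemma 7.** *Suppose $(x,y)$ has a flower of height $\ell$. There is a $q$-test passed by $x$ with the following property. If an ultimately periodic word $x'$ passes it and the statuses of $(x,y)$ and $(x',y)$ differ, then $(x',y)$ has a flower of height $\ell+1$.*

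*Proof.* Take $r$, $c_i=(E_i,F_i)$ and $k_i$ from Lemma 6. Consider the path of $G_{k_0}$ labeled $c_0^\omega$ that starts, at time $|p|$, in $(\lambda(x_{<|p|}),r)$. It is ultimately periodic. It eventually stays in one component $H$, and it lies in one cyclic class $\theta$ at all large times divisible by the period of $H$. Hence $x$ passes the test $(k_0,H,\theta)$.

Let $x'$ be an ultimately periodic word passing this test. By the pigeonhole principle, its witnessing path and the label of that path can be taken ultimately periodic. Choose a time $T=|p|+j|c_0|$ at which both paths have become periodic. Let $\nu$ and $\nu'$ be their nodes at time $T$. These nodes lie in the same cyclic class, and the second component of $\nu$ is $r$. Write
$$x=ue^\omega,\qquad y=vf^\omega,\qquad x'=u'e'^{\,\omega},\qquad |u|=|v|=|u'|=T,$$
where $(e,f)$ is a power of $c_0$ labeling a cycle at $\nu$, and $(e',f')$ labels a cycle at $\nu'$ for some $f'$.

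Replace both cycles by powers of a sufficiently large common length $N$, chosen so that $e'$ and $f$ become $K$-th powers. Then $H$ contains a path from $\nu$ to $\nu'$ and a path back, both of length $N$. Call their labels $(g,h)$ and $(g',h')$. The word
$$\hat c_i=(g\,e'g'E_i\,e,\;\;h f'h'F_i\,f)$$
labels a cycle of $\mathcal A$ at $r$ with largest priority $k_i$. We now rotate its first component only, and define
$$p'=(u'e'^{\,3},\;vf^3),\qquad w'=(e',f),\qquad W_i=(g'E_i\,e\,g\,e',\;\;h f'h'F_i\,f).$$
In each pair the two components have equal length, and $p'w'^{\,\omega}=(x',y)$.

Consider $p'$ followed by a product of the words $w',W_0,\dots,W_\ell$. Assume that the product is finite or has infinitely many factors $W_i$. Let $i_1,i_2,\dots$ be the indices of its factors $W_i$. We make three changes, none of which affects the status, whatever pair of infinite words follows in the finite case.

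1. Delete all factors $w'$. This is allowed by (P), because in $p'$ and in every $W_i$ the first component ends with $e'$ and the second with $f$.
2. Replace the prefix $vf^3$ of the second component by $vf$, again by (P).
3. Replace the prefix $u'e'^{\,2}$ of the first component by $ueg$. Both words have length $T+2N$ and lead $\mathcal B$ to the first component of $\nu'$, so Lemma 5 applies.

In the finite case, with continuation $(x'',y'')$, the result is
$$(ue,vf)\;\hat c_{i_1}\cdots\hat c_{i_m}\;(ge'x'',\,y'').$$
By (F1) for the original flower, the residual of $R_q$ after $(ue,vf)$ is $R_r$. The displayed pair is therefore in $R_q$ exactly when $(ge'x'',y'')\in R_r$. This condition does not depend on the product, so $(p';w',W_0,\dots,W_\ell)$ satisfies (F1). Consequently, $p'$ followed by any infinite product with finitely many factors $W_i$ has the status of $(x',y)$.

In the infinite case, the result is $(ue,vf)\,\hat c_{i_1}\hat c_{i_2}\cdots$. It has the status of $(x,y)$ exactly when $\limsup_j i_j$ is even. The petal $W_i$ has index $i+1$ in the new tuple. So if the statuses of $(x,y)$ and $(x',y)$ differ, the new tuple also satisfies (F2). ∎

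### 3.3 Proof of the Decomposition

*Proof of Theorem 4.* We first show that, for recurrent $q$, two words $x,x'$ passing the same $q$-tests satisfy $(x,y)\in R_q\Leftrightarrow(x',y)\in R_q$ for all $y$. The counterexamples $(x,x',y)$ form an ω-regular set, so if there is one, there is an ultimately periodic one. Among all flowers for $(x,y)$ or $(x',y)$, take one of maximal height, which exists by Lemma 6. Lemma 7 gives a taller flower for the other pair, a contradiction.

Now suppose that $x$ and $x'$ have the same first $n$ letters. Suppose also that $x_{\ge t}$ and $x'_{\ge t}$ pass the same $q$-tests, for all $t<n$ and all recurrent $q$. For any $y$, the run on $(x,y)$ is in a recurrent state $q$ at some time $t<n$. The run on $(x',y)$ is in $q$ at the same time. By the first paragraph, $xRy\Leftrightarrow x'Ry$.

This uses at most $n^6$ automata for the tests, and $n|\Sigma|$ automata for the first $n$ letters. Applying the construction to the inverse relation adds at most $n^6$ automata and gives $yRx\Leftrightarrow yRx'$. The payoff of a word is thus determined by $n$ letters and $2n^6$ bits. ∎

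For co-Büchi automata, the same argument gives more.

**Lemma 8.** *Suppose $\mathcal A$ is a co-Büchi automaton. Let $X$ be a finite set of words with the same first $n$ letters. Then $\bigcup_{x\in X}\{y: xRy\}$ depends only on which automata of Theorem 4 accept at least one word of $X$.*

*Proof.* As above, it suffices to prove the following for recurrent $q$. If $(x,y)\in R_q$ and every $q$-test passed by $x$ is passed by one of $x_1,\dots,x_j$, then $(x_i,y)\in R_q$ for some $i$.

Again, a counterexample can be taken ultimately periodic. Apply Lemma 7 to a flower of height 0 for $(x,y)$. Some $x_i$ passes the resulting test, so the rejected pair $(x_i,y)$ has a flower of height 1. Lemma 6 then gives an odd priority below an even one, which is impossible in a co-Büchi automaton. ∎

## 4 EXPSPACE-Membership

**Proposition 9.** *The constrained SPE existence problem for ω-recognizable relations given by DPWs is in EXPSPACE. Under the assumption of Theorem 3, it is in EXPTIME.*

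Apply Theorem 4 to every player, and let $m$ be the total number of automata obtained. The *signature* of a word is the vector in $\{0,1\}^m$ recording which of them accept it. Whether $x\ltimes_i y$ holds depends only on the two signatures. We use the same symbol for the induced relation on signatures, and put $U_i(s)=\{s':s\ltimes_i s'\}$.

Each of the $m$ automata has an equivalent deterministic co-Büchi automaton of exponential size [13]. Graph search in their product finds an ultimately periodic representative of every signature that occurs. Running the players' DPWs on these representatives computes all relations $\ltimes_i$ and $\equiv_i$ on signatures in exponential time.

Let $\hat A$ be the reachable part of the product of the arena with these deterministic automata. It has exponential size, and its plays correspond bijectively to the original ones. It has vertex sets $T_1,\dots,T_m$ such that bit $b$ of the signature of a play is 1 exactly when the play visits $T_b$ finitely often.

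### 4.1 Prover Game Definition

We use the Prover game of [5], with the deviation history replaced by the set of signatures that it forbids. Call $s$ *admissible* at a vertex $v$ of $\hat A$ if some play through $v$ has signature $s$, and $s\notin U_i(s)$ for all $i$. In that case, every history ending in $v$ extends to a play with signature $s$.

A position $(v,s,i,F)$ consists of a vertex, an announced signature, the last deviator, and a set of forbidden signatures. Prover proposes a successor $v'$ of $v$. Challenger has two kinds of response.

- **Accept.** The game continues from $(v',s,i,F)$.
- **Deviate.** Challenger picks a successor $u\ne v'$ on behalf of the owner $j$ of $v$. If $j=i$, let $F'=F\cup U_j(s)$. Otherwise let $F'=U_j(s)$, and call the move a *switch*. Prover must announce some $s'\notin F'$ admissible at $u$, and loses if she cannot. The game continues from $(u,s',j,F')$.

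Prover wins an infinite play in three cases.

1. There are finitely many deviations, and the signature of the underlying play is the last announcement.
2. There are infinitely many switches.
3. There are infinitely many deviations and finitely many switches, and the signature of the underlying play lies outside the final value of $F$.

The *initial positions* are $(v_0,s,i,\varnothing)$, where $s$ is admissible at $v_0$ and $i$ is an arbitrary fixed player.

### 4.2 Correspondence with SPEs

The next lemma is [5, Proposition 7] adapted to this variant. We include the argument for completeness.

**Lemma 10.** *Some SPE has an outcome with signature $s$ if and only if $(v_0,s,i,\varnothing)$ is an initial position from which Prover wins.*

*Proof.* Given an SPE $\sigma$, Prover proposes its moves. After a deviation leading to the history $h$, she announces the signature of $\langle\sigma\rangle_h$. This signature is admissible, since $\sigma$ is an NE at $h$. Each set $U_j(s)$ included in the current $F$ comes from the outcome at a history after which only $j$ has deviated. The NE condition at that history shows that the announcements are legal, and that case 3 holds if $j$ alone deviates forever. All other plays are won by cases 1 and 2.

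Conversely, the proposals of a winning strategy define a profile $\sigma$, since each history determines Challenger's responses. By case 1, the announcement $s$ in force at $h$ is the signature of $\langle\sigma\rangle_h$. No player prefers this play to itself, by admissibility. Suppose that player $j$ alone deviates after $h$. From his first deviation on, $F$ contains $U_j(s)$. The resulting play has its signature outside $F$, either by case 1 and the legality of the last announcement, or by case 3. So the deviation is not profitable. ∎

### 4.3 Solving the Prover Game

The Prover game may have doubly exponentially many positions, so we solve it without storing it.

*Proof of Proposition 9.* An *entry* is a situation $(u,j,U_j(s))$ in which Prover must make an announcement just after a switch. There are exponentially many entries. For a set $W$ of entries, let $\mathcal G[W]$ be the game that stops at the next switch, where Prover wins if the entry reached is in $W$. Let $\Phi(W)$ be the set of entries from which she wins $\mathcal G[W]$.

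The set $W^*$ of winning entries of the full game is the greatest fixed point of the monotone map $\Phi$. Indeed, the winning condition is prefix-independent, so $W^*\subseteq\Phi(W^*)$. Conversely, if $W\subseteq\Phi(W)$, Prover wins from $W$ by starting a new winning strategy for $\mathcal G[W]$ at each switch. She then wins either by case 2 or by her last strategy. Hence exponentially many iterations of $\Phi$ compute $W^*$. It remains to solve $\mathcal G[W^*]$ from each initial position whose signature meets the constraints.

To solve $\mathcal G[W]$, group its positions into *layers* according to $(i,F)$. A layer has exponential size. A play can leave it only by stopping or by strictly enlarging $F$.

Suppose that the winner is known at every exit of a layer, and redirect the exits to two sinks. The winner of a play then depends only on which of $2m+3$ sets it visits infinitely often. These are the sets $T_b$, the sets of positions whose announcement has bit $b$ equal to 1, the set of positions following a deviation, and the two sinks. A latest appearance record over these sets gives a parity game with exponentially many positions and polynomially many priorities. Such a game is solvable in exponential time [9].

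We determine the winners at the exits recursively. The recursion depth is at most $2^m+1$, because $F$ strictly grows, and each call stores exponentially many bits. The algorithm therefore uses exponential space.

Now assume that each relation is a strict weak order or is given by a co-Büchi automaton. We show that only exponentially many sets $F$ are reachable from the initial positions. Every such $F$ is a union of sets $U_i(s)$, for announcements $s$ made at distinct prefixes of one history.

- If $\ltimes_i$ is a strict weak order, the sets $U_i(s)$ are totally ordered by inclusion. So $F$ is empty or is one of them.
- Suppose $\ltimes_i$ is given by a co-Büchi automaton with $n$ states. Fewer than $n$ of the announcements are made at prefixes shorter than $n$. By admissibility, the others are signatures of words with the same first $n$ letters. By Lemma 8, their joint contribution to $F$ depends only on their bitwise disjunction. So $F$ is determined by at most $n$ vectors in $\{0,1\}^m$.

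In each iteration of $\Phi$, we can then solve every reachable layer once, in order of decreasing $|F|$. The total time is exponential. ∎

## 5 EXPSPACE-Hardness

**Proposition 11.** *For two players with ω-recognizable strict partial orders, the constrained SPE existence problem is EXPSPACE-hard with deterministic Büchi automata, and EXPTIME-hard with deterministic co-Büchi automata.*

We reduce from an intermediate zero-sum game. A *table game* is given by integers $k<N$ in unary and a CNF formula $\varphi(a,b,a')$, where $a,a'\in\{0,1\}^N$ and $b\in\{0,1\}$. Put $a_0=0^N$. At step $t\ge1$, Adam picks a bit $b_t$ and Eve answers with a vector $a_t$.

The first $k$ bits of a vector are its *address*, and the next bit is its *value*. Two vectors *conflict* if they have the same address and different values. Eve wins if $\varphi(a_{t-1},b_t,a_t)$ holds for all $t$ and no two of $a_1,a_2,\dots$ conflict.

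**Lemma 12.** *Deciding whether Eve wins a table game is EXPSPACE-hard. If conflicts are ignored, it is EXPTIME-hard.*

*Proof.* Consider a program with polynomially many bits of memory. A polynomial-size circuit computes each step from the memory, one bit chosen by Adam and one bit chosen by Eve. A step either fails, or updates the memory and asserts a value for an address. Steps with nothing to assert repeat the value 0 at a reserved address.

Store the assertion, the new memory, Eve's bit and all gate values in $a'$. The usual CNF encoding of circuits gives a table game that Eve wins exactly when she can forever avoid failure and contradictory assertions.

Alternating polynomial space equals EXPTIME, and alternating exponential time equals EXPSPACE [7]. We may use one-tape machines with a binary alphabet and binary branching that halt on all branches. The program fails on rejection and idles on acceptance. A polynomial-space machine is simulated directly in memory, which proves the second claim.

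For a machine with an exponential time bound $T$, the program stores the state, the head position and counters. It uses the address $(t,c)$ for the content of cell $c$ at time $t$. For each time $t$, it scans all cells $c\le T$ as follows.

1. Eve supplies the symbol in the cell, and the program asserts it at $(t,c)$. If $t=0$, the program also checks it against the input.
2. If the head is on $c$, the owner of the current state chooses the transition.
3. The program asserts the resulting content of the cell at $(t+1,c)$.

The state and head position are updated after the scan. By induction on $t$, Eve must supply the true symbols, and doing so causes no conflict. So she wins exactly when the machine accepts. ∎

**Reduction.** Given a table game, we build a game between Eve and Adam that proceeds in rounds. Eve's preferences force the equilibrium to end the simulation in whichever round is current. Adam can thus reach later rounds only by deviating, and the outcome he declines in each round constrains everything he can reach afterwards. The first few outcomes enforce $\varphi$. Each later outcome stores one table entry in the set of vertices that it visits infinitely often.

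**Arena and Plays.** Let $\mu$ be the number of clauses of $\varphi$ plus $k+1$. At $v_0$, Adam moves to a sink $z_0$ or starts round 1. Round $j$ has *color* $j\bmod2$. Each round begins at a vertex where Eve may *quit*, by moving to a sink that records the color. If she does not, the round ends at a vertex of Adam. Eve *writes* a bit by choosing between two vertices.

1. **Preliminary rounds.** Nothing is written in a round $j\le\mu$. At its end, Adam moves to a sink $z_j$ or starts the next round.
2. **Simulation rounds.** Round $\mu+t$, for $t\geq1$, has two possible first vertices, both owned by Eve. Adam selects $b_t$ by choosing between them at the end of the preceding round. If Eve does not quit, she writes $a_t$. At the final vertex, Adam has four successors: the two first vertices of the next round, a *commit gadget*, and a *challenge gadget*.
3. **Gadgets.** In either gadget, Eve writes an infinite sequence of words of $k+1$ bits. After each word, Adam may *audit* by moving to a sink. In the commit gadget, the *correct* word is the address of $a_t$ followed by its value. In the challenge gadget, it is the bitwise complement of that address followed by the same value.

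One copy of the simulation round and its gadgets for each color suffices, so the arena has polynomial size.

There are $\mu$ types of *error*, numbered from 1 to $\mu$. For each clause, one type says that some completed step falsifies that clause. For each of the $k+1$ positions, one type says that an incorrect bit is written at that position in a gadget. An automaton with a constant number of states detects any single type along a play.

Let $\zeta_j$ be the play ending in $z_j$. A *commit play* or *challenge play* stays in the corresponding gadget forever. A *settlement of color $c$* is either a play $\zeta_j$ with $j\ge1$ and $j\equiv c\pmod2$, or a commit play whose last round has color $c$.

**Preference Relations.** Both relations compare plays only. We have $x\ltimes_Ay$ in exactly three cases.

- **(A1)** $x=\zeta_0$ and $y$ is a quit.
- **(A2)** $x=\zeta_j$ with $j\ge1$, and $y$ is an audited play containing an error of type $j$.
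- **(A3)** $x$ is a commit play, $y$ is a challenge play, and at each of the $k+1$ positions, each of the bits 0 and 1 is written infinitely often in $x$ or in $y$.

When both gadgets are filled correctly, (A3) holds exactly when the two vectors conflict.

We have $x\ltimes_Ey$ exactly when $y$ is a quit of some color $c$, and $x$ is neither $\zeta_0$, nor a quit, nor a settlement of color $c$.

In each relation, no play occurs both on the left and on the right, so both are strict partial orders. Both are finite unions of products of ω-regular sets. For (A3), this is seen by splitting the plays according to the vertices they visit infinitely often.

Both relations also have deterministic Büchi automata of polynomial size. Checking that the two inputs are plays costs a factor $O(|V|^2)$. Eve's relation and (A1) are fixed Boolean combinations of reachability conditions. For (A2), the automaton learns $j$ no later than the moment when $y$ enters the first simulation round, so it runs only the detector for type $j$. For (A3), it waits for the $2(k+1)$ pairs of a position and a bit in turn, as in Example 1. Without (A3), the automata can be taken co-Büchi as well.

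Both thresholds are $\zeta_0$. This is the only play that Eve compares with no other play. Hence the constraints say exactly that the outcome is $\zeta_0$.

**Correctness of the Reduction.** We show that Eve wins the table game if and only if $\zeta_0$ is the outcome of an SPE.

*Proof of Proposition 11.* Suppose that Eve has a winning strategy in the table game. Call a history or play *honest* if along it she never quits, writes the vectors prescribed by this strategy, and writes only correct bits in gadgets. Define a profile as follows.

- At honest histories, Eve continues honestly. Adam moves to $z_j$ or to the commit gadget whenever he can.
- At other histories, Eve quits whenever she can and otherwise writes 0. Adam chooses the challenge gadget.
- Adam never audits.

Only a quit can be profitable for Eve. Since Adam's strategy never starts a round, she can quit only if the current history ends at the first vertex of a round, say of color $c$. There the outcome is a settlement of color $c$ if the history is honest, and a quit otherwise. She prefers a quit of color $c$ to neither.

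Now consider Adam. Inside a commit gadget he cannot produce a challenge play, so he cannot gain. In a sink he has no choice. At any other history that is not honest, the outcome is a quit or a challenge play, and he prefers nothing to these.

At an honest history, every play that Adam can produce is honest. It is not a quit and contains no error, which excludes (A1) and (A2). If the outcome commits to $a_t$, then every challenge play available to him belongs to that round or to a later round of a continuation. Its vector does not conflict with $a_t$, because Eve's strategy is winning. This excludes (A3). The profile is therefore an SPE with outcome $\zeta_0$.

Conversely, let $\sigma=(\sigma_E,\sigma_A)$ be an SPE with outcome $\zeta_0$. Call a history or play *consistent* if Eve follows $\sigma_E$ along it. From a consistent history, Adam can produce every consistent play that extends it. We proceed in four steps.

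1. *No consistent play is a quit.* This follows from (A1) and the NE condition at $v_0$.
2. *If a consistent history $h$ ends at the first vertex of a round, then $\langle\sigma\rangle_h$ is a settlement in that round.* Let $c$ be the color of the round. The play $\langle\sigma\rangle_h$ is neither $\zeta_0$ nor, by step 1, a quit. Since Eve could quit at once, it must be a settlement of color $c$. If it entered the next round, it would also be the outcome there, and hence a settlement of color $1-c$. This is impossible.
3. *No consistent history contains an error.* If one contained an error of type $j$, Adam could extend it to a consistent audited play $y$. By step 2, the outcome at the start of round $j$ is $\zeta_j$. The play $y$ passes through that history, and $\zeta_j\ltimes_Ay$ by (A2). This contradicts the NE condition there.
4. *No consistent history contains conflicting vectors.* Suppose that $a_t$ and $a_{t'}$ conflict, with $t<t'$. By steps 2 and 3, the outcome at the start of round $\mu+t$ is the correct commit play for $a_t$. Adam can instead continue to round $\mu+t'$, enter the challenge gadget, and never audit. Eve fills that gadget correctly by step 3, so the deviation is profitable by (A3).

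By steps 1, 3 and 4, the vectors written by $\sigma_E$ define a winning strategy in the table game. Lemma 12 gives EXPSPACE-hardness.

If (A3) is deleted, the same proof without step 4 gives a reduction from table games in which conflicts are ignored. This proves EXPTIME-hardness for co-Büchi automata. ∎

Propositions 9 and 11 together prove Theorems 2 and 3.

## 6 Conclusion

When ω-recognizable preferences are given by deterministic synchronous automata, the EXPTIME bound of [5] extends to co-Büchi acceptance and to strict weak orders. With Büchi acceptance, two players and strict partial orders, it is already EXPSPACE-hard to decide whether a given ultimately periodic play is an SPE outcome. The corresponding question for NEs is in NP ∩ coNP [6].

We leave two questions open. The largest number of payoffs of an ω-recognizable relation with an $n$-state DPW lies between the $2^{n-1}-1$ of Example 1 and the bound of Theorem 4, whose exponent we have not optimized. For ω-recognizable relations given by nondeterministic Büchi automata, Theorem 2 and determinization place constrained SPE existence between EXPSPACE and 2EXPSPACE, and its exact complexity remains to be found.

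## References

1. P. Barceló, C.-D. Hong, X.-B. Le, A. W. Lin, R. Niskanen. Monadic decomposability of regular relations. ICALP 2019.
2. P. Bergsträßer, M. Ganardi. Revisiting membership problems in subclasses of rational relations. LICS 2023.
3. P. Bouyer, R. Brenguier, N. Markey, M. Ummels. Pure Nash equilibria in concurrent deterministic games. *Logical Methods in Computer Science* 11(2), 2015.
4. V. Bruyère, E. Filiot, C. Grandmont, J.-F. Raskin. An automata-based approach to games with ω-automatic preferences. arXiv:2602.08549, 2026.
5. V. Bruyère, C. Grandmont, N. Meunier, J.-F. Raskin. Subgame perfection in graph games with ω-recognizable preference relations. arXiv:2609.22906, 2026.
6. V. Bruyère, C. Grandmont, J.-F. Raskin. Games with ω-automatic preference relations. MFCS 2025. arXiv:2503.04759.
7. A. K. Chandra, D. Kozen, L. J. Stockmeyer. Alternation. *Journal of the ACM* 28(1), 1981.
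8. R. Ehlers, S. Schewe. Natural colors of infinite words. FSTTCS 2022.
9. E. Grädel, W. Thomas, T. Wilke (eds.). *Automata, Logics, and Infinite Games*. LNCS 2500, Springer, 2002.
10. D. Kozen. Lower bounds for natural proof systems. FOCS 1977.
11. C. Löding, C. Spinrath. Decision problems for subclasses of rational relations over finite and infinite words. *Discrete Mathematics and Theoretical Computer Science* 21(3), 2019.
12. N. Meunier. PhD thesis, Université de Mons, 2016.
13. S. Miyano, T. Hayashi. Alternating finite automata on ω-words. *Theoretical Computer Science* 32, 1984.
14. D. Niwiński, I. Walukiewicz. Relating hierarchies of word and tree automata. STACS 1998.
15. D. Perrin, J.-É. Pin. *Infinite Words: Automata, Semigroups, Logic and Games*. Elsevier, 2004.
16. K. Wagner. On ω-regular sets. *Information and Control* 43(2), 1979.
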